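# A Short Proof of Identifiability for Factored Non-stationary MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adapting to a changing environment is easier when one knows its causal graph and which mechanisms change. Feng, Huang, Zhang and Magliacane (2022) gave identifiability results for this problem in factored non-stationary MDPs. For latent change factors, their proof assumes that the factors are functions of time, invokes a skeleton-recovery theorem, and then orients the edges. We derive their results from one elementary lemma. Our main observation is that latent change factors cannot confound the first transition, so there they can be treated as noise. This identifies the graph over states, actions and rewards in a few lines, even when the factors are random. When they are functions of time, one application of the same lemma gives all the original conclusions. For random factors, we show that the changing mechanisms can be located if every factor has a parent, and that this can fail otherwise.

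## 1 Introduction

Non-stationarity in reinforcement learning often comes from a few hidden quantities, such as a wind force or a target speed. Feng et al. [1] model these as *change factors* in a Factored Non-stationary MDP (FN-MDP). Their theory consists of two propositions. If the factors are observed, the whole causal graph is identifiable. If they are latent, one can identify the graph over states, actions and rewards, together with the set of mechanisms that change.

The latent case is the main result, and its difficulty is confounding. No observed variable blocks the path $s_{j,t-1}\leftarrow\theta_{t-1}\to\theta_t\to s_{i,t}$, so this path can imitate an edge from $s_{j,t-1}$ to $s_{i,t}$. The proof in [1] therefore adds a hypothesis that is absent from the statement: the factors are smooth deterministic functions of time. It then uses the CD-NOD theorem [2] to find the adjacencies, orients them, and treats the changing mechanisms separately.

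We avoid the confounding path instead of blocking it. The path does not exist at $t=1$, because no change factor has yet acted on the state. Since the graph is time-invariant, identifying it at that step is enough. Our contributions are as follows:

- We identify the graph over states, actions and rewards from the first transition alone. The argument needs no surrogate variable, search over separating sets, orientation step or external identifiability theorem.
- We obtain every conclusion of both propositions of [1], under the hypotheses used there, by substitution into one lemma. Smoothness is not needed.
- We show that locating the changes requires some hypothesis beyond those printed in [1]. For random factors, it suffices that each factor has a parent.

## 2 Factored Non-stationary MDPs

We recall the generative model of [1].

**Definition 1.** An FN-MDP has states $\mathbf s_t\in\mathbb R^d$, actions $\mathbf a_t\in\mathbb R^m$, rewards $r_t$ and change factors $\boldsymbol\theta_t=(\boldsymbol\theta^s_t,\boldsymbol\theta^r_t)\in\mathbb R^p\times\mathbb R^q$. For $t\ge1$, and also for $t=0$ in Eq. 2,

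$$s_{i,t}=f_i\big(\mathbf c_i^{s\to s}\odot\mathbf s_{t-1},\ \mathbf c_i^{a\to s}\odot\mathbf a_{t-1},\ \mathbf c_i^{\theta^s\to s}\odot\boldsymbol\theta^s_t,\ \epsilon^s_{i,t}\big),\tag{1}$$

$$r_t=h\big(\mathbf c^{s\to r}\odot\mathbf s_t,\ \mathbf c^{a\to r}\odot\mathbf a_t,\ \boldsymbol\theta^r_t,\ \epsilon^r_t\big),\tag{2}$$

$$\theta^v_{j,t}=g^v_j\big(\mathbf c_j^{\theta^v\to\theta^v}\odot\boldsymbol\theta^v_{t-1},\ \epsilon^{\theta^v}_t\big),\qquad v\in\{s,r\}.\tag{3}$$

The functions are measurable, $\odot$ multiplies coordinatewise, and the $\mathbf c$'s are time-invariant binary masks, which we stack into matrices $\mathbf C$. The unmasked variables in each equation are the parents of its left side in the unrolled graph $\mathcal G$. An unchanging reward is the case $q=0$.

**Initial values, noises and actions.** The model in [1] gives $\mathbf s_0$, $\boldsymbol\theta^s_0$ and $\boldsymbol\theta^r_0$ separate initial laws and excludes further hidden confounders. Accordingly, we take these three vectors and the noises to be jointly independent. The noise laws do not depend on $t$.

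The proofs in [1] treat actions as parentless. More generally, we let $\mathbf a_t$ be a function of a fresh noise $\epsilon^a_t$ and of what has already been observed. We allow $\mathcal G$ to contain the resulting edges into actions, and edges inside each initial vector. Such edges are not part of the masks.

**Outputs and inputs.** An *output* $Y_t$ is a state dimension $s_{i,t}$ or the reward $r_t$. Its *inputs* are $X_t=(\mathbf s_{t-1},\mathbf a_{t-1})$ in the first case and $X_t=(\mathbf s_t,\mathbf a_t)$ in the second. Eqs. 1 and 2 both have the form

$$Y_t=F\big(X_t^A,\ \boldsymbol\theta_t^B,\ \epsilon_t\big),\tag{4}$$

where the index sets $A$ and $B$ select the parents. As $Y$ varies, the sets $A$ encode the four masks $\mathbf C^{s\to s},\mathbf C^{a\to s},\mathbf c^{s\to r},\mathbf c^{a\to r}$. We call $Y$ *affected* if $B\ne\emptyset$.

**Two settings.** The Markov and faithfulness assumptions, recalled in Appendix A.1, appear in [1] in two forms. We cover both.

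- **(R) Random factors.** The law of the process is Markov and faithful to $\mathcal G$. This is the hypothesis printed in both propositions of [1].
- **(T) Factors that are functions of time.** The sequence $\boldsymbol\theta_t$ is deterministic. An observed time index $T\ge1$ is drawn independently of the process, for example uniformly over the observation period. Let $W_T=(\mathbf s_{T-1},\mathbf a_{T-1},\mathbf s_T,\mathbf a_T,r_T)$. The law of $(T,W_T)$ is Markov and faithful to a graph in which the parents of each output $Y_T$ are $X_T^A$ and, if $Y$ is affected, $T$. This is the *pseudo-causal sufficiency* setting in which [1] proves its second proposition.

In [2], faithfulness is instead imposed after replacing the node $T$ by a family $\lambda(T)$ of time-varying parameters. This family includes $\boldsymbol\theta_T$ and determines the law of $W_T$ given $T$, and the parents of $Y_T$ are $X_T^A$ and $\boldsymbol\theta_T^B$. We include this variant in (T).

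A feature is *identifiable* if any two models that satisfy the hypotheses and have the same observed law agree on it.

**Proposition 1 (Full identifiability).** *If the change factors are observed and (R) holds, then every mask in Eqs. 1–3 is identifiable.*

**Proposition 2 (Partial identifiability).** *Let the change factors be latent.*

*(a) Under either (R) or (T), the masks $\mathbf C^{s\to s},\mathbf C^{a\to s},\mathbf c^{s\to r},\mathbf c^{a\to r}$ are identifiable.*

*(b) Under (T), one can also identify which state dimensions are affected and whether the reward is affected. The same holds under (R) if every change factor has a parent, that is, if $\mathbf C^{\theta^s\to\theta^s}$ and $\mathbf C^{\theta^r\to\theta^r}$ have no zero row.*

Proposition 1 and case (T) of Proposition 2 are the results of [1] with the hypotheses used in its proofs. Case (R) removes pseudo-causal sufficiency. The proofs are in Appendix A.2.

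The condition in (b) cannot simply be omitted. The next example shows that the last assertion of [1, Proposition 2] is false under its printed hypotheses alone.

**Example 1 (A memoryless factor is noise).** Let $d=p=1$ and $q=0$. Let $s_0$ and all the $\theta_t,\epsilon_t,a_t,r_t$ be independent standard Gaussians. For $t\ge1$, compare the models

$$s_t=\theta_t+\epsilon_t\qquad\text{and}\qquad s_t=\sqrt2\,\epsilon_t .$$

The first graph has only the disjoint edges $\theta_t\to s_t$, and the second has no edges. In both, distinct components are independent and the ends of any edge are dependent, so (R) holds. The observed laws coincide, but the state is affected only in the first model.

## 3 Related Work

**Fully observed systems.** Testing each candidate parent given all the others is a classical way to recover a graph whose causal order is known [3]. For factored MDPs, Wang et al. [4, Theorem 3.1] state one direction of this criterion, and Yu et al. [5, Theorem 3.2] state both. Lemma 1 below is this criterion, phrased so that the noise may contain latent parents. We claim no novelty for it or for its use in Proposition 1. Our simplification is that it also settles the latent case.

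**Surrogate variables.** The index as a surrogate for changing mechanisms, which we use in case (T), is taken from Huang et al. [2]. Their Theorem 1 shows that two observed variables are non-adjacent exactly when some subset of the other variables and the index makes them independent. AdaRL [6] uses a domain index in this way. J-PCMCI$^+$ [7] uses time and dataset indices, also without smoothness, in a multi-stage skeleton search followed by orientation. The methods of [2, 7] handle more general graphs than ours. For FN-MDPs, Lemma 1 replaces the skeleton theorem, and under (R) the surrogate is unnecessary as well.

**Initial conditions and hidden memory.** Econometricians have long known that separating state dependence from unobserved heterogeneity depends on whether the initial state is exogenous [8, 9]. Our first-transition argument applies this idea to graph recovery, and we know of no earlier use of it for FN-MDPs. Boyen et al. [10] proposed detecting hidden variables through violations of the Markov property. Case (R) of Proposition 2(b) gives a condition under which this test is exact here. The condition resembles the time-structure assumption of Peters et al. [11].

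## 4 Conclusions, Limitations and Future Work

Identifiability in FN-MDPs reduces to choosing a set of candidate parents that is independent of everything else entering a mechanism. With latent random factors, the initial state and action form such a set.

As in [1], the results concern distributions and give no finite-sample guarantees. Estimating the law of the first transition requires repeated starts. Under (R), Proposition 2(a) uses the independence of the initial state from the change factors, so it does not cover a recording that begins mid-trajectory. None of the other arguments uses that independence. A natural next question is how later transitions can improve the estimate without reintroducing confounding.

## Appendix A: Background and Proofs

### A.1 Preliminaries

A set $S$ of nodes *blocks* a path if the path has an interior non-collider in $S$, or a collider that is outside $S$ and has no descendant in $S$. A law is *Markov* to a graph if two sets of nodes are independent given $S$ whenever $S$ blocks all paths between them. It is *faithful* if the converse holds. A single edge cannot be blocked, so under faithfulness adjacent nodes are dependent given any set of other nodes.

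We write $\perp$ for independence and $Z^{-k}$ for the tuple $Z$ without its $k$-th entry.

### A.2 Proofs

**Lemma 1.** *Suppose the law is faithful to the graph. Let $Y$ be a node, let $Z$ be a finite tuple of other nodes, and let $K=\{k: Z^k\to Y\}$. If $Y=\Phi(Z^K,N)$ with $N\perp Z$, then*

$$k\in K\iff Y\not\perp Z^k\mid Z^{-k}.$$

*In particular, the law of $(Y,Z)$ determines $K$.*

*Proof.* If $k\in K$, then $Z^k$ and $Y$ are adjacent, and faithfulness gives the dependence. If $k\notin K$, then the law of $Y$ given $Z=z$ is that of $\Phi(z^K,N)$. It does not involve $z^k$, which is the asserted independence. ∎

**Proof of Proposition 1.** Fix $t\ge1$ and apply Lemma 1 to each row:

| $Y$ | $Z$ | $N$ |
|---|---|---|
| $s_{i,t}$ | $(\mathbf s_{t-1},\mathbf a_{t-1},\boldsymbol\theta^s_t)$ | $\epsilon^s_{i,t}$ |
| $r_t$ | $(\mathbf s_t,\mathbf a_t,\boldsymbol\theta^r_t)$ | $\epsilon^r_t$ |
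| $\theta^v_{j,t}$ | $\boldsymbol\theta^v_{t-1}$ | $\epsilon^{\theta^v}_t$ |

In each row, $Z$ is a function of the initial values and of noises other than $N$, so $N\perp Z$. The sets $K$ give all the masks. ∎

**Proof of Proposition 2.** Fix an output $Y$, written as in Eq. 4.

*Part (a) under (R).* Take $t=1$ if $Y$ is a state dimension and $t=0$ if it is the reward. Put

$$Z=X_t=(\mathbf s_0,\mathbf a_0),\qquad N=(\boldsymbol\theta_t,\epsilon_t).$$

Then $Z$ is a function of $\mathbf s_0$ and $\epsilon^a_0$. By Eq. 3, $N$ is a function of $\boldsymbol\theta_0$ and the other noises. Hence $N\perp Z$, and Lemma 1 identifies $A$.

*Parts (a) and (b) under (T).* Put

$$Z=(X_T,T),\qquad N=\epsilon_T .$$

Given $T=t$, the noise is independent of the inputs and its law does not depend on $t$. Hence $N\perp Z$. The argument $\boldsymbol\theta_T^B$ in Eq. 4 is a function of $T$, and it is absent if $B=\emptyset$. So $Y_T$ is a function of $N$ and its parents in $Z$. Lemma 1 identifies these parents, which gives $A$ and tells whether $Y$ is affected.

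The same tests work in the variant with $\lambda(T)$. The independences are unchanged, since their proof did not use faithfulness. If $k\in A$, faithfulness gives $Y_T\not\perp X_T^k\mid X_T^{-k},\lambda(T)$. We may replace $\lambda(T)$ by $T$, because both give the same conditional law of $W_T$. If $j\in B$, faithfulness gives $Y_T\not\perp\boldsymbol\theta_T^j\mid X_T$. Since $\boldsymbol\theta_T^j$ is a function of $T$, this implies $Y_T\not\perp T\mid X_T$.

*Part (b) under (R).* We show that $Y$ is affected if and only if

$$Y_t\not\perp Y_u\mid X_t\quad\text{for some } 1\le u\le t-2. \tag{5}$$

If $B=\emptyset$, then $Y_t=F(X_t^A,\epsilon_t)$ with $\epsilon_t\perp(X_t,Y_u)$, so Eq. 5 fails.

If $B\neq\emptyset$, go backwards from each $Y_t$ through parents that are change factors. Every factor has a parent, so this reaches a coordinate of $\boldsymbol\theta_0$. There are finitely many such coordinates, so two outputs $Y_u$ and $Y_t$ with $1\le u\le t-2$ reach the same one. Joining the two routes at their latest common node gives a path from $Y_u$ to $Y_t$ with no collider and only change factors in its interior. The set $X_t$ does not block it, and faithfulness gives Eq. 5. ∎

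**Remark 1 (No conditioning is needed).** Suppose that (R) holds and that the coordinates of $(\mathbf s_0,\mathbf a_0)$ are independent, as they are when all of them are parentless. In the proof of part (a), a non-parent $Z^k$ is then independent of $(Z^A,N)$, and hence of the output. Each entry of the four masks therefore records whether two scalars are dependent. For example,

$$s_{j,t-1}\to s_{i,t}\iff s_{j,0}\not\perp s_{i,1}.$$

**Remark 2 (The original conditioning set).** The proof of Proposition 1 in [1] conditions on $(\boldsymbol\theta_t,\mathbf s_{t-2},\mathbf a_{t-2})$. This set does not block a path $s_{1,t-1}\leftarrow\theta^s_{1,t-1}\to s_{2,t-1}\to s_{2,t}$, so that test can report an edge $s_{1,t-1}\to s_{2,t}$ that is absent. Conditioning on the other candidate parents, as in Lemma 1, avoids this problem.
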